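# Nesterov's Acceleration Needs Its Projections: Tight Bounds for Deterministic Methods Under Smoothness on an Invariant Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected Nesterov's proximal-gradient (PNPG) method of Gu and Dogandžić adapts its step size to local curvature and projects every momentum step onto a convex set. We determine how much acceleration survives when these projections are rationed. The objective is convex and $L$-smooth on a convex set that contains the initial point and a minimizer within distance $R$, and that gradient steps of size $1/L$ never leave. We consider deterministic methods, in unrestricted dimension, that make $k$ gradient calls anywhere and $m\le k$ projections onto this set. If the objective is globally $\Lambda$-smooth, the minimax error is within absolute constant factors of $R^2\min\{L/[(k+1)(m+1)],\ \Lambda/(k+1)^2\}$. If $\Lambda$ is unrestricted and the order of the calls is fixed in advance, we find the minimax error exactly. It is half of the PNPG bound, evaluated at step sizes that count the gradient calls between projections. For $m=0$ it equals $LR^2/(4k+2)$, so gradient descent is then exactly optimal. We also exhibit a Poisson denoising problem of dimension $18k$ on which PNPG with the nonnegativity constraint and domain restart has error at least $R^2/(54k)$ after $k$ iterations, for all step sizes and all nonnegative momentum weights.

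## I. Introduction

The curvature of a negative log-likelihood (NLL) $\mathcal L(x)$ can differ by orders of magnitude from one part of the signal space to another. For a Poisson NLL without background counts, it is unbounded near the boundary of the domain. A global Lipschitz constant of $\nabla\mathcal L$ is then either unavailable or very pessimistic. One would like Nesterov's $\mathcal O(k^{-2})$ rate [2], [3] to hold with a *local* constant in its place.

Gu and Dogandžić [1] pursue this goal with the PNPG method. With no sparsity penalty, and with the tuning that gives its best bound, PNPG reads

$$\bar x^{(i)}=P_C\big(x^{(i-1)}+\Theta_i(x^{(i-1)}-x^{(i-2)})\big),\qquad x^{(i)}=P_C\big(\bar x^{(i)}-\beta_i\nabla\mathcal L(\bar x^{(i)})\big). \tag{1}$$

Here $P_C$ is the projection onto a closed convex set $C$, $\Theta_1=0$, $\Theta_i=(\theta_{i-1}-1)/\theta_i$ for $i>1$, and

$$\theta_1=1,\qquad \theta_i=\tfrac12+\sqrt{\tfrac14+\theta_{i-1}^2\,\beta_{i-1}/\beta_i}. \tag{2}$$

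A step size $\beta_i$ is accepted if the linearization of $\mathcal L$ at $\bar x^{(i)}$, plus $\|x-\bar x^{(i)}\|^2/(2\beta_i)$, majorizes $\mathcal L(x)$ at $x=x^{(i)}$. Suppose that $C\subseteq\operatorname{dom}\mathcal L$ and that a minimizer $x^\star$ over $C$ lies within distance $R$ of $x^{(0)}$. Then [1, Th. 1] gives

$$\mathcal L(x^{(k)})-\mathcal L(x^\star)\le\frac{R^2}{2\beta_k\theta_k^2}\le\frac{2R^2}{\big(\sqrt{\beta_1}+\sum_{i=1}^k\sqrt{\beta_i}\big)^2}. \tag{3}$$

The step sizes in (3) reflect the curvature wherever the momentum happens to carry the iterates. References [4]–[6] also give bounds that depend on the path of the method being analyzed. Fox et al. [7] point out that such bounds do not allow different methods to be compared, and they measure curvature on sublevel sets instead.

Suppose now that the curvature is at most $L$ on a convex set $C$ that gradient descent never leaves. Gradient descent achieves the error $\mathcal O(LR^2/k)$ without any access to $C$. PNPG achieves $\mathcal O(LR^2/k^2)$, but it projects onto $C$ in every iteration. Can a better step-size rule, a restart rule, or an entirely different method achieve the second rate with few projections, or none?

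In this paper we show that no deterministic method can, when the dimension and the curvature outside $C$ are unrestricted.

- For every order of gradient and projection calls that is fixed in advance, and with no bound on the global curvature, we compute the minimax error exactly (Theorem 1). The formula has the tight bound for gradient descent [8] at one end and the exact complexity of smooth convex minimization [9], [10] at the other.
- For adaptively chosen orders, and for every global curvature bound $\Lambda\ge L$, we determine the minimax error within a factor of 64, and with the sharp constant in two limits (Theorem 2). Without projections, no deterministic method gains more than a constant factor over the better of gradient descent tuned to $L$ and Nesterov's method tuned to $\Lambda$.
- When $C\not\subseteq\operatorname{dom}\mathcal L$, [1] restarts the momentum whenever it leaves the domain. We give a Poisson problem on which this scheme, and every method that stays in the domain and uses nonnegative gradient weights, is limited to the order of accuracy of gradient descent (Theorem 3).

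We work without a sparsity penalty. The lower bounds therefore also apply to any composite problem class that includes this case.

We write $\|\cdot\|$ for the Euclidean norm and $v_+=\max(v,0)$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. We use the following fact [12, Th. 2.1.5]. For a differentiable convex $f$ on $\mathbb R^p$, $L$-smoothness is equivalent to each of the two inequalities

$$\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\nabla f(x)^T(y-x)\le\tfrac L2\|y-x\|^2 \tag{4}$$

holding for all $x,y$.

Section II defines the problem class, Section III presents an algorithm that projects only occasionally, and Section IV establishes its optimality. Section V gives the Poisson example, and Section VI concludes.

## II. Problem and Oracle Models

### A. Smoothness on an Invariant Set

Fix $L>0$ and $R>0$, and take $x^{(0)}=0$.

**Definition 1.** For $L\le\Lambda<\infty$, the class $\mathcal F_\Lambda$ consists of the pairs $(\mathcal L,C)$, in any finite dimension $p$, such that $\mathcal L:\mathbb R^p\to\mathbb R$ is convex and $\Lambda$-smooth, $C$ is closed and convex, and:

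1. $C$ contains $x^{(0)}$ and a global minimizer $x^\star$ of $\mathcal L$ with $\|x^\star-x^{(0)}\|\le R$;
2. on $C$, the value and gradient of $\mathcal L$ agree with those of an $L$-smooth convex function on $\mathbb R^p$;
3. $x-\nabla\mathcal L(x)/L\in C$ for every $x\in C$.

We write $\mathcal F_\infty$ for the union of these classes over all finite $\Lambda$.

By Condition 3 and convexity, $C$ contains every gradient-descent trajectory from $x^{(0)}$ with step sizes at most $1/L$, together with the convex hull of all such trajectories. By Condition 2, the majorization test of PNPG accepts the step size $1/L$ everywhere in $C$. The set $C$ does not change the optimal value. It only marks a region of low curvature.

### B. Methods and Minimax Error

A *method* is any deterministic procedure that knows $p,L,\Lambda,R$ and learns about $(\mathcal L,C)$ through two kinds of calls:

- a *gradient call* returns $\mathcal L(x)$ and $\nabla\mathcal L(x)$;
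- a *projection call* returns $P_C(x)$.

The query points and the output $\hat x$ may lie anywhere in $\mathbb R^p$. The *error* is $\mathcal L(\hat x)-\mathcal L(x^\star)$. The *minimax error* is the infimum over methods of the supremum of the error over the problem class.

We denote by $\mathcal R_\Lambda(k,m)$ the minimax error on $\mathcal F_\Lambda$ with at most $k$ gradient calls and at most $m$ projection calls. The method may choose the order of the calls as it runs.

A *schedule* $\mathbf n=(n_1,\dots,n_q)$ fixes the order in advance. It prescribes $n_1$ gradient calls, one projection call, $n_2$ gradient calls, and so on, ending with $n_q$ gradient calls. We require $n_i\ge1$ for $i<q$ and $n_q\ge0$. Thus $k=\sum_i n_i$ and $m=q-1$. We denote by $\mathcal R(\mathbf n)$ the minimax error on $\mathcal F_\infty$ over the methods that follow $\mathbf n$.

## III. Minimization Algorithm

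Given a schedule, define the *aggregate step sizes*

$$\beta_i=\frac{n_i}{L}\quad(i<q),\qquad \beta_q=\frac{n_q+1/2}{L}, \tag{5}$$

and compute $\theta_1,\dots,\theta_q$ from (2). Then $\theta_i\ge1$ and, with the convention $\beta_0\theta_0^2=0$,

$$\beta_i\theta_i(\theta_i-1)=\beta_{i-1}\theta_{i-1}^2. \tag{6}$$

Set $\bar x^{(1)}=x^{(0)}$. Stage $i$ takes $n_i$ gradient steps of size $1/L$ from $\bar x^{(i)}$ and ends at $x^{(i)}$. If $i<q$, let $g^{(i)}$ be the last gradient used in the stage, and set

$$\bar x^{(i+1)}=P_C\Big(x^{(i)}+\frac{\theta_i-1}{\theta_{i+1}}\big(x^{(i)}-x^{(i-1)}\big)-\frac{\theta_i}{\theta_{i+1}}\,\beta_i\,g^{(i)}\Big). \tag{7}$$

The output is $x^{(q)}$. By Condition 3, all gradient calls are made in $C$.

The projection of the momentum step in (7) comes from [1]. The last term is the second momentum term of Güler's proximal method [13] and of the optimized gradient method (OGM) [9]. For $C=\mathbb R^p$ and $\mathbf n=(1,\dots,1,0)$, the algorithm is OGM.

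The analysis treats a whole stage as a single long step. For $L=1$, define

$$x^+=x-\nabla\mathcal L(x),\qquad \varphi(x)=\mathcal L(x)-\mathcal L(x^\star)-\tfrac12\|\nabla\mathcal L(x)\|^2.$$

**Lemma 1.** *Assume Conditions 1–3 with $L=1$. Let $v_0\in C$, $N\ge1$, $v_j=v_{j-1}^+$ for $j=1,\dots,N$, and $g=\nabla\mathcal L(v_{N-1})$. For $\beta\ge N/2$, put $\hat v=v_N-(2\beta-N)g$. Then, for every $y\in C$,*

$$\varphi(v_{N-1})+(N-\beta)\|g\|^2-\varphi(y)\le\frac{\|v_0-y^+\|^2-\|\hat v-y^+\|^2}{4\beta}. \tag{8}$$

*Proof:* See Appendix A. ∎

Dropping the last square in (8) recovers the known tight bounds for gradient descent [8] and the proximal point method [14]. We keep this square so that consecutive stages telescope.

## IV. Complexity Analysis

We first treat methods that follow a schedule.

**Theorem 1 (Exact Minimax Error).** *For every schedule $\mathbf n$, the minimax error of deterministic methods on $\mathcal F_\infty$ is*

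$$\mathcal R(\mathbf n)=\frac{R^2}{4\beta_q\theta_q^2}, \tag{9}$$

*with $\beta_i$ and $\theta_i$ given by (5) and (2). The algorithm of Section III attains it. The lower bound holds in every dimension $p\ge2k+m+2$.*

*Proof:* Appendix A proves the upper bound and Appendix B the lower bound. We describe the idea of the latter here.

The hard objective is a smoothed maximum of $k+1$ affine functions with orthogonal gradients and decreasing intercepts. They are grouped into blocks, one for each stage. A block begins with a gently sloped *head*, which is followed by steep *guards*. The set $C$ consists of the points at which no guard exceeds its head. The smoothing has curvature at most $L$ on $C$ and becomes much stiffer outside it.

Inside $C$, a gradient step clips all the affine functions at a common level, so it preserves $C$. A longer step can lower the head further, but it leaves behind guards whose directions are still unknown, and these keep the objective high. Each gradient call reveals only one new direction, and a projection reveals nothing about the next block. Since the guards are steep, they add arbitrarily little to the distance to the minimizer. ∎

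The value (9) is half of the first PNPG bound in (3), taken at the step sizes (5). The step-size-dependent recursion (2) used in [1] thus also describes the exact limit on all methods in our model.

**Corollary 1 (Optimality of Gradient Descent).** *For every $k\ge0$,*

$$\mathcal R_\infty(k,0)=\frac{LR^2}{4k+2},$$

*and gradient descent with step size $1/L$ attains this value.*

*Proof:* Take $\mathbf n=(k)$ in Theorem 1. ∎

On $\mathcal F_\infty$, no deterministic use of line search, long steps, momentum, or restart improves even the constant of gradient descent, unless it has access to $C$. The next result gives the value of each projection.

**Corollary 2 (Best Schedule).** *Let $\rho_0=1/2$ and $\rho_i=\rho_{i-1}(1-\rho_{i-1})$. Every schedule with $k$ gradient calls and $m$ projection calls satisfies*

$$\mathcal R(\mathbf n)\ge\rho_{m+1}\,\frac{LR^2}{k+1/2}.$$

*For fixed $m$ and the best schedule, the ratio of the two sides tends to one as $k\to\infty$.*

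*Proof:* Put $A_i=4\beta_i\theta_i^2$, so that $A_{i-1}=A_i(1-1/\theta_i)$ by (6). Then

$$\rho_{i-1}A_{i-1}+\beta_i=\rho_iA_i+A_i\Big(\rho_{i-1}-\frac1{2\theta_i}\Big)^2 .$$

Summing over $i$ gives $\rho_qA_q\le\sum_i\beta_i=(k+1/2)/L$. Equality holds if $\theta_i=1/(2\rho_{i-1})$ for all $i$. By (6), this condition prescribes positive ratios $\beta_i/\beta_{i-1}$ that do not depend on $k$. Integer schedules approach these ratios as $k\to\infty$, and $A_q$ is continuous and positively homogeneous in $(\beta_1,\dots,\beta_q)$. ∎

The constants for $m=0,1,2$ are $1/4$, $3/16$, and $39/256$. For large $k$, a single projection is best placed after two thirds of the gradient calls.

We now let the method choose when to project, and we bound the curvature outside $C$.

**Theorem 2 (Local Curvature, Global Curvature, and Projections).** *Let $0\le m\le k$ and $L\le\Lambda\le\infty$, and define*

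$$M=R^2\min\Big\{\frac{L}{(k+1)(m+1)},\ \frac{\Lambda}{(k+1)^2}\Big\},\qquad \nu=\frac{L(k+1)}{\Lambda(m+1)}.$$

*The minimax error of deterministic methods satisfies*

$$\frac{M}{32}\le\mathcal R_\Lambda(k,m)\le2M. \tag{10}$$

*Moreover, $\mathcal R_\Lambda(k,m)/M\to1$ in each of the following limits:*

- *(i) $m\to\infty$, $k/m\to\infty$, and $\nu\to0$;*
- *(ii) $\nu\to\infty$.*

*The lower bounds hold in every dimension $p\ge2k+m+2$.*

*Proof:* See Appendix A for the upper bounds and Appendix B for the lower bounds. ∎

By (10), a guarantee of the form $aLR^2/(k+1)^2$ requires

$$m+1\ge\frac{k+1}{32a}\qquad\text{or}\qquad\Lambda\le32aL.$$

Hence, unless the local and global curvatures are comparable, the number of projections that PNPG makes cannot be reduced by more than a constant factor without losing its rate. A ratio $\Lambda/L=k+1$ already removes all acceleration from methods that do not project.

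**Remark 1 (Limit of Step-Size Adaptation).** Let $\Lambda=(k+1)L$. Run (1) without projections and with any deterministic step-size search. Stop after $k$ gradient calls, counting those made by the search, and return the last completed iterate. The proof of Theorem 2 gives an instance on which the error is at least $LR^2/[32(k+1)]$. On that instance, (3) forces the accepted step sizes to satisfy

$$\Big(\sum_i\sqrt{\beta_i}\Big)^2\le\frac{64(k+1)}{L}.$$

By comparison, $k$ steps of size $1/L$ would give $k^2/L$, and this step size passes the test along the entire gradient-descent path.

### A. Relationship with Known Exact Bounds

Drori and Teboulle [8] showed that $LR^2/(4k+2)$ is the worst-case error of one method, namely gradient descent. Corollary 1 shows that it is a lower bound for all deterministic methods once $L$-smoothness is confined to an invariant set.

Drori [10] proved that OGM is exactly optimal for globally $L$-smooth functions, with error asymptotic to $LR^2/k^2$. Jang, Das Gupta, and Ryu [11] extended this to composite and constrained problems. For $\mathcal F_\infty$, the bound of [10] gives only the order $LR^2/k^2$, whatever the number of projections. The bound (10) is larger by a factor of order $k/(m+1)$.

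The heads in our construction, and the choice of their intercepts in Theorem 1, follow Drori's worst-case function. The expression (9) is also the exact complexity of minimization by $q$ proximal steps of sizes $\beta_i$ [11], [15]. That result does not bound methods that make gradient calls between the long steps. The new parts of our construction are the guards and the two-level smoothing. They make $n$ arbitrary gradient calls worth no more than one proximal step of size $n/L$, while keeping a convex invariant set of low curvature.

### B. Other Obstructions to Acceleration

Lower bounds of order $1/k$ are known under relative smoothness [16], [17] and for convex functions with a quadratic upper bound [18]. Gradient descent is also exactly optimal on a nonconvex class defined by a restricted secant inequality and an error bound [19]. Those classes do not assume a Lipschitz gradient around the gradient-descent path. Our hard functions coincide with $L$-smooth convex functions on the convex hull of that path, and acceleration is restored as soon as this region can be projected onto in every iteration.

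Separate counts of gradient and projection calls are studied in [20] for nonsmooth problems. There the projections enforce a constraint, whereas here they only keep the iterates where the curvature is low.

## V. Poisson Example

The same effect occurs in the Poisson identity-link model of [1]. Take the identity sensing matrix, no background, and one count in each of $p$ detectors. The NLL is

$$\mathcal L(x)=\sum_{j=1}^p(x_j-1-\ln x_j),\qquad \operatorname{dom}\mathcal L=(0,\infty)^p. \tag{11}$$

Its minimum is $0$, attained at the vector $x^\star$ of all ones.

With $L=1$, the set $[1,\infty)^p$ satisfies Conditions 2 and 3. Indeed, replacing each summand by zero for $x_j\le1$ gives a 1-smooth convex function, and $x_j-1+1/x_j\ge1$. Consider any initial point in this set at distance $R$ from $x^\star$. Gradient descent has error at most $R^2/(4k+2)$. By (3), PNPG with $C=[1,\infty)^p$ and unit step size has error at most $2R^2/(k+1)^2$.

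For Poisson problems, [1] uses $C=\mathbb R_+^p$ together with domain restart. The next theorem shows that this choice loses the second guarantee.

**Theorem 3 (Poisson Lower Bound).** *Let $k\ge1$, $p=18k$, $v^{(0)}=(1,2,\dots,p)^T$, and $R=\|v^{(0)}-x^\star\|$. Suppose that $v^{(0)},\dots,v^{(k)}$ lie in the domain of (11) and satisfy*

$$v^{(l+1)}=v^{(l)}-\sum_{i=0}^{l}\alpha_{l,i}\nabla\mathcal L(v^{(i)}),\qquad \alpha_{l,i}\ge0. \tag{12}$$

*Then $\mathcal L(v^{(k)})\ge R^2/(54k)$.*

*In particular, this bound holds for $x^{(k)}$ in (1) with $C=\mathbb R_+^p$, $x^{(0)}=v^{(0)}$, $\Theta_1=0$, and arbitrary $\beta_i>0$ and $\Theta_i\ge0$, provided that all $\bar x^{(i)}$ and $x^{(i)}$ lie in $\operatorname{dom}\mathcal L$.*

*Proof:* See Appendix C. ∎

In [1, Alg. 1], domain restart and the majorization test enforce the last proviso for all accepted iterations, and a restart simply sets $\Theta_i=0$. The default tuning $(\gamma,b,\xi)=(2,0,0.8)$ of [1] gives $\theta_i\ge\frac12+\sqrt{0.8}\,\theta_{i-1}$, so $\theta_i\ge1$ and $\Theta_i\ge0$. Theorem 3 therefore covers that algorithm, including its step-size adaptation and both of its restart rules.

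The instance depends on $k$. The theorem excludes a dimension-free $\mathcal O(R^2/k^2)$ guarantee, but it does not restrict the asymptotic rate on a fixed instance.

## VI. Conclusion

We determined the cost of rationing projections for deterministic methods in unrestricted dimension, when the objective is $L$-smooth only on a set that gradient steps preserve. With no global curvature bound, $k$ gradient calls and $m\le k$ projections give a minimax error of order $LR^2/[(k+1)(m+1)]$. For a fixed schedule, the exact value is half of the PNPG bound at the aggregate step sizes. In this setting, step-size adaptation cannot replace the projection of the momentum step.

We have not treated randomized methods. For adaptively ordered calls with $m\ge1$, and for finite $\Lambda$, the exact constant remains open in general.

## Appendix A: Proof of Lemma 1 and the Upper Bounds

Dividing $\mathcal L$ and $\Lambda$ by $L$, we assume $L=1$ in Appendices A and B.

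### I. Proof of Lemma 1

By Condition 2, the first inequality in (4) holds for $\mathcal L$ at all $x,y\in C$. Expanding the square rewrites it as

$$\varphi(y)\ge\varphi(x)+\nabla\mathcal L(x)^T(y^+-x^+). \tag{A1}$$

All $v_j$ lie in $C$ by Condition 3. Write $g_j=\nabla\mathcal L(v_{j-1})$ and $\varphi_j=\varphi(v_{j-1})$, so that $g=g_N$. Applying (A1) to $v_{j-1}$ and $v_j$ in both orders gives

$$\|g_{j+1}\|^2\le\varphi_j-\varphi_{j+1}\le g_j^Tg_{j+1}.$$

Hence $\|g_j\|$ is nonincreasing, and $\varphi_j\ge\varphi_N+(N-j)\|g\|^2$.

Next, (A1) with $x=v_{j-1}$ gives

$$\varphi_j-\varphi(y)\le g_j^T(v_j-y^+)=\tfrac12\big(\|v_{j-1}-y^+\|^2-\|v_j-y^+\|^2-\|g_j\|^2\big). \tag{A2}$$

Summing over $j=1,\dots,N$ and using the two facts above, we get

$$N[\varphi_N-\varphi(y)]+\tfrac12N^2\|g\|^2\le\tfrac12\big(\|v_0-y^+\|^2-\|v_N-y^+\|^2\big). \tag{A3}$$

Put $a=2\beta-N\ge0$. Multiplying the inequality in (A2) for $j=N$ by $a$ gives

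$$a[\varphi_N-\varphi(y)]\le\tfrac12\big(\|v_N-y^+\|^2-\|\hat v-y^+\|^2+a^2\|g\|^2\big). \tag{A4}$$

Add (A3) and (A4). Since $N+a=2\beta$ and $(N^2-a^2)/2=2\beta(N-\beta)$, division by $2\beta$ yields (8). ∎

### II. Upper Bound in Theorem 1

Apply Lemma 1 to Stage $i$ with $v_0=\bar x^{(i)}$ and $\beta=\beta_i$. Take $N=n_i$ for $i<q$ and $N=n_q+1$ for $i=q$. The extra step in the last stage appears only in the analysis. Let $\hat v^{(i)}$ be the corresponding point $\hat v$, and let $E_i=\varphi(v_{N-1})+(N-\beta_i)\|g\|^2$.

For $i<q$, we have $\hat v^{(i)}=x^{(i)}-\beta_ig^{(i)}$ and $E_i=\varphi(y^{(i)})$. Here $y^{(i)}\in C$ is the last query point of the stage, so $(y^{(i)})^+=x^{(i)}$. For $i=q$, we have $N-\beta_q=1/2$, so $E_q=\mathcal L(x^{(q)})-\mathcal L(x^\star)$.

Define $E_0=0$, $z^{(0)}=x^{(0)}$, and

$$z^{(i)}=\theta_i\hat v^{(i)}-(\theta_i-1)x^{(i-1)},\qquad b^{(i)}=\Big(1-\frac1{\theta_i}\Big)x^{(i-1)}+\frac1{\theta_i}x^\star\in C.$$

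Take (8) at $y=x^\star$ with weight $1/\theta_i$, noting that $\varphi(x^\star)=0$ and $(x^\star)^+=x^\star$. For $i>1$, add (8) at $y=y^{(i-1)}$ with weight $1-1/\theta_i$. The right-hand side of (8) is affine in $y^+$, so

$$E_i-\Big(1-\frac1{\theta_i}\Big)E_{i-1}\le\frac{\|\bar x^{(i)}-b^{(i)}\|^2-\|\hat v^{(i)}-b^{(i)}\|^2}{4\beta_i}. \tag{A5}$$

By (7), $\bar x^{(i)}$ is the projection of $(1-1/\theta_i)x^{(i-1)}+z^{(i-1)}/\theta_i$ onto $C$. This also holds for $i=1$. As in [1, App. A], nonexpansiveness of the projection and $b^{(i)}\in C$ give

$$\|\bar x^{(i)}-b^{(i)}\|\le\|z^{(i-1)}-x^\star\|/\theta_i.$$

Also, $\hat v^{(i)}-b^{(i)}=(z^{(i)}-x^\star)/\theta_i$. Multiply (A5) by $4\beta_i\theta_i^2$ and use (6):

$$4\beta_i\theta_i^2E_i+\|z^{(i)}-x^\star\|^2\le4\beta_{i-1}\theta_{i-1}^2E_{i-1}+\|z^{(i-1)}-x^\star\|^2.$$

Telescoping gives $4\beta_q\theta_q^2E_q\le R^2$. ∎

### III. Upper Bounds in Theorem 2

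Let $K=k+1$ and $q=m+1\le K$. Write $K=N_1+\dots+N_q$ with integers $N_i\ge\lfloor K/q\rfloor$, and use the schedule $(N_1,\dots,N_{q-1},N_q-1)$.

By (2), $\sqrt{\beta_i}\,\theta_i\ge\frac12\sqrt{\beta_i}+\sqrt{\beta_{i-1}}\,\theta_{i-1}$ for $i>1$. Since $\beta_1\ge1/2$, we also have $\sqrt{\beta_1}+\sqrt{\beta_q}\ge\sqrt{N_q}$. Therefore

$$4\beta_q\theta_q^2\ge\Big(\sqrt{\beta_1}+\sum_{i=1}^q\sqrt{\beta_i}\Big)^2\ge\Big(\sum_{i=1}^q\sqrt{N_i}\Big)^2\ge q^2\lfloor K/q\rfloor. \tag{A6}$$

The last expression is at least $qK/2$, and it is asymptotic to $qK$ when $K/q\to\infty$.

If $\Lambda<\infty$, we may instead run the algorithm with $(C,L,q)$ replaced by $(\mathbb R^p,\Lambda,K)$. This needs no projection calls, and (A6) bounds its error by $\Lambda R^2/K^2$. The better of the two methods gives the upper bound in (10) and the upper bounds in both limits. ∎

## Appendix B: Proofs of the Lower Bounds

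Replacing $(\mathcal L,C)$ by $(a^2\mathcal L(\cdot/a),aC)$ preserves $L$, $\Lambda$, and invariance. It multiplies distances by $a$ and errors by $a^2$. The minimax errors are therefore proportional to $R^2$, and we may prove each bound for one convenient value of $R$. Throughout, $K=k+1$.

### I. The Hard Instance

Fix $1\le\Lambda<\infty$, $\delta>0$, and $c_1>0$. Partition $\{1,\dots,K\}$ into $Q$ consecutive nonempty blocks of sizes $N_1,\dots,N_Q$, and assign a *width* $\omega_i>0$ to block $i$. The first index of a block is its head, and the other indices are its guards.

For $j$ in block $i$, let $h(j)$ be the head of the block, let $w_j=\omega_i$, and define

$$s_j=\begin{cases}\sqrt{w_j},&j\text{ a head},\\ \sqrt{\Lambda\delta w_j},&j\text{ a guard},\end{cases}\qquad c_{j+1}=c_j-(1+\delta)w_j,\qquad \ell_j(x)=c_j-s_jx_j .$$

Let $e_i$ be the intercept $c_j$ of the head of block $i$. On $\mathbb R^K$, define

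$$\mathcal H(x)=\min_{t\ge0}\Big\{t+\sum_{j=1}^K\psi_j\big(\ell_j(x)-t\big)\Big\},\qquad \psi_j(v)=\frac{v_+^2+(\Lambda-1)(v-w_j)_+^2}{2s_j^2}, \tag{B1}$$

$$D=\{x:\ \ell_j(x)\le\ell_{h(j)}(x)\ \text{for all }j\}.$$

Let $V_d$ be the subspace of vectors whose coordinates beyond the $d$th vanish. By the *data of index $j$* we mean $c_j$, $w_j$, $s_j$, and $h(j)$.

**Lemma 2.** *Assume that $c_K>0$ and that $N_i-1\le\Lambda\delta^2$ for all $i$.*

*(a) We have $\min\mathcal H=0$. The pair $(\mathcal H,D)$ belongs to $\mathcal F_\Lambda$, with $L=1$, whenever*

$$R^2\ge(1+\delta)\sum_{i=1}^Q e_i^2/\omega_i. \tag{B2}$$

*(b) If $x_j=0$, then $\mathcal H(x)>c_{j+1}$.*

*(c) If $x\in V_{j-1}$, then $\nabla\mathcal H(x)\in V_j$. Both $\mathcal H(x)$ and $\nabla\mathcal H(x)$ are determined by $x$ and the data of indices $1,\dots,j$.*

*(d) If $d$ is zero or the last index of a block, and $x\in V_d$, then $P_D(x)\in V_d$. This projection is determined by $x$ and the data of indices $1,\dots,d$.*

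*Proof:* Denote the expression in braces in (B1) by $F(x,t)$. It is jointly convex, differentiable, and at least $t$. Thus the minimum is attained and $\mathcal H$ is convex. A number $t\ge0$ is a minimizer if and only if

$$\sum_j\psi_j'\big(\ell_j(x)-t\big)\le1,\quad\text{with equality if }t>0. \tag{B3}$$

Below, $t$ denotes a minimizer for the point $x$ under consideration. Every term in (B3) is nonnegative, and hence at most one.

*Global smoothness.* The function $F(\cdot,t)$ is $\Lambda$-smooth, so

$$\mathcal H(y)\le F(y,t)\le\mathcal H(x)+\nabla_xF(x,t)^T(y-x)+\tfrac\Lambda2\|y-x\|^2$$

for all $y$. Every subgradient of $\mathcal H$ at $x$ must therefore equal $\nabla_xF(x,t)$. Thus $\mathcal H$ is differentiable, with

$$\partial_j\mathcal H(x)=-s_j\psi_j'\big(\ell_j(x)-t\big)\in[-s_j,0], \tag{B4}$$

and it is $\Lambda$-smooth by (4).

*Condition 1.* The intercepts decrease, so $0\in D$. At the point with coordinates $x_j^\star=c_j/s_j$, all $\ell_j$ vanish. Hence $x^\star\in D$ and $\mathcal H(x^\star)=0=\min\mathcal H$. In block $i$ we have $0<c_j\le e_i$, so

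$$\|x^\star\|^2\le\sum_i\frac{e_i^2}{\omega_i}\Big(1+\frac{N_i-1}{\Lambda\delta}\Big)\le(1+\delta)\sum_i\frac{e_i^2}{\omega_i}.$$

*Condition 2.* For a head $h$, we have $\psi_h'(v)\ge v_+/w_h$, so (B3) gives $\ell_h(x)-t\le w_h$. If $x\in D$, it follows that

$$\ell_j(x)-t\le w_j\quad\text{for every }j. \tag{B5}$$

Let $\mathcal H_0$ be obtained from (B1) by deleting the terms $(\Lambda-1)(v-w_j)_+^2$ and keeping the same slopes $s_j$. By the argument for global smoothness, $\mathcal H_0$ is convex and 1-smooth. By (B5), the deleted terms and their derivatives vanish at $(x,t)$. So $t$ also satisfies the optimality condition for $\mathcal H_0$, and the two functions have the same value and gradient at $x$.

*Condition 3.* For $x\in D$, (B4) and (B5) give

$$\ell_j\big(x-\nabla\mathcal H(x)\big)=\ell_j(x)-\big(\ell_j(x)-t\big)_+=\min\{\ell_j(x),t\}.$$

The same nondecreasing map is applied to every $\ell_j(x)$, so the inequalities defining $D$ are preserved. This proves (a).

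For heads and guards alike,

$$\psi_j'\big((1+\delta)w_j\big)=\frac{(1+\Lambda\delta)w_j}{s_j^2}>1.$$

Thus (B3) implies $\ell_j(x)-t<(1+\delta)w_j$ for every $x\in\mathbb R^K$. If $x_j=0$, we obtain $\mathcal H(x)\ge t>c_{j+1}$, which proves (b).

If $x\in V_{j-1}$, then $x_j=0$, so $t>c_{j+1}\ge c_l=\ell_l(x)$ for all $l>j$. The terms with $l>j$ therefore vanish in (B1), (B3), and (B4). The value and gradient at $x$ are those of the function built from the first $j$ terms alone. This proves (c).

Finally, $D$ is a Cartesian product of closed convex sets, one for each block, and each factor contains the origin. This proves (d). ∎

### II. Hiding the Instance from a Method

We use a resisting oracle in the manner of Nemirovski and Yudin [21], and we let it choose the blocks while the method runs.

Fix a deterministic method and $p\ge2K+m$. By adding idle calls, we may assume that the method makes exactly $k$ gradient calls. We treat its output as a $K$th gradient call that receives no answer.

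When the $j$th gradient call arrives, the oracle does two things.

1. It fixes the data of index $j$. It makes $j$ a head if $j=1$ or if a projection call has occurred since the previous gradient call. It may also start new blocks at other times. The width of a block is chosen when its head is created.
2. It chooses a unit vector $u_j\in\mathbb R^p$ orthogonal to $u_1,\dots,u_{j-1}$ and to all points submitted so far in calls of either kind, including the current one. There are at most $2K+m-1$ such vectors, so this is possible.

Let $U=[u_1,\dots,u_K]$. The final instance is

$$\mathcal L(x)=\mathcal H(U^Tx),\qquad C=\{x:U^Tx\in D\}. \tag{B6}$$

Since $U^TU=I$, this pair belongs to $\mathcal F_\Lambda$ whenever $(\mathcal H,D)$ does, and

$$\nabla\mathcal L(x)=U\nabla\mathcal H(U^Tx),\qquad P_C(x)=x+U\big[P_D(U^Tx)-U^Tx\big].$$

We check that the oracle can give the correct answers for (B6) before the instance is complete. At the $j$th gradient call, the query $x$ is orthogonal to $u_j,\dots,u_K$, so $U^Tx\in V_{j-1}$. By Lemma 2(c), the answer involves only data and columns that are already fixed. At a projection call made after $d$ gradient calls, $U^Tx\in V_d$, and index $d+1$ will be a head. By Lemma 2(d), this answer also involves only what is already fixed.

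The run is therefore the actual run of the method on (B6). Its output satisfies

$$U^T\hat x\in V_{K-1}. \tag{B7}$$

### III. Lower Bound in Theorem 1

Fix $\delta>0$ and take $\Lambda=\max\{1,k/\delta^2\}$. The oracle starts a block only when it must. Then $Q=q$, $N_i=n_i$ for $i<q$, and $N_q=n_q+1$. In particular, $N_i-1\le\Lambda\delta^2$.

Choose $c_1=e_1=1$ and

$$\omega_i=\frac{e_i}{2(1+\delta)\beta_i\theta_i}.$$

For $i<q$ we have $N_i=\beta_i$, so the head intercepts satisfy

$$e_{i+1}=e_i\Big(1-\frac1{2\theta_i}\Big). \tag{B8}$$

Define $e_{q+1}>0$ by (B8) as well. Since $N_q-1=\beta_q-1/2$,

$$c_K=e_{q+1}+(1+\delta)\omega_q/2>0. \tag{B9}$$

By (6) and (B8),

$$4\beta_{i-1}\theta_{i-1}^2e_i+2\beta_i\theta_ie_i=4\beta_i\theta_i^2e_{i+1}.$$

Summing over $i$ shows that the right-hand side of (B2) equals

$$(1+\delta)^2\sum_{i=1}^q2\beta_i\theta_ie_i=(1+\delta)^2\,4\beta_q\theta_q^2\,e_{q+1}. \tag{B10}$$

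We take (B10) as $R^2$. It remains to force an error of at least $e_{q+1}$.

Lemma 2(b) falls slightly short of this, because the output may lie outside $C$. We therefore raise $\mathcal H$ outside $D$ without changing any answer. Let $\varepsilon=\delta\omega_q$ and

$$\chi(v)=\frac{v_+^2-(v-\varepsilon)_+^2}{2\varepsilon},\qquad \widetilde{\mathcal H}=\mathcal H+\chi\big(\ell_K-\omega_q/2-\mathcal H\big).$$

The function $\chi$ is convex and nonnegative. It vanishes with its derivative for $v\le0$, and it satisfies $0\le\chi'\le1$ and $\chi(v)\ge v-\varepsilon/2$.

The map $(a,b)\mapsto a+\chi(b-a)$ is convex and nondecreasing in $a$, so $\widetilde{\mathcal H}$ is convex. Its gradient is Lipschitz, because $\chi'$ and $\nabla\mathcal H$ are both bounded and Lipschitz; see (B4).

The added term and its gradient vanish at the following points.

- *Points of $D$.* With $h=h(K)$,
$$\mathcal H(x)\ge\min_{t\in\mathbb R}\Big\{t+\frac{(\ell_h(x)-t)_+^2}{2\omega_q}\Big\}=\ell_h(x)-\frac{\omega_q}2\ge\ell_K(x)-\frac{\omega_q}2.$$
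- *Points of $V_{K-2}$, when $k\ge1$.* Here Lemma 2(b) gives $\mathcal H(x)>c_K=\ell_K(x)$.

The first item and $\widetilde{\mathcal H}\ge\mathcal H$ show that $(\widetilde{\mathcal H},D)\in\mathcal F_\infty$, with the same minimizer and minimum. Each of the $k$ answered gradient calls has $U^Tx\in V_{K-2}$. By the second item, replacing $\mathcal H$ with $\widetilde{\mathcal H}$ in (B6) leaves the run unchanged.

By (B7) and (B9), the error on this instance is

$$\widetilde{\mathcal H}(U^T\hat x)\ge c_K-\frac{\omega_q}2-\frac\varepsilon2=e_{q+1}=\frac{R^2}{(1+\delta)^2\,4\beta_q\theta_q^2}.$$

Letting $\delta\to0$ completes the proof. ∎

### IV. Lower Bounds in Theorem 2

First let $\Lambda<\infty$. Fix an integer $\sigma\ge1$ and set

$$N=\lceil K/\sigma\rceil,\qquad \delta^2=\frac{K}{\sigma\Lambda}=\frac{(m+1)\nu}{\sigma}.$$

In addition to the required heads, the oracle starts a new block whenever the current one has $N$ indices. Then $N_i-1<K/\sigma=\Lambda\delta^2$.

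Every block except the last either has size $N$ or is followed by a projection call. There are at most $(K-1)/N<\sigma$ blocks of the first kind and at most $m$ of the second. Hence $Q\le m+\sigma$.

Choose

$$c_1=e_1=\frac1{N+\sqrt{NK}},\qquad \omega_i=\frac{e_i^2}{1+\delta}.$$

This width depends only on the intercept of the head, so the oracle can fix it without knowing how long the block will be. Writing $e_{Q+1}=c_{K+1}$, we have $e_{i+1}=e_i(1-N_ie_i)$ for $i\le Q$. Since $Ne_1<1$, these numbers are positive and decreasing. Moreover,

$$\frac1{e_{i+1}}-\frac1{e_i}=\frac{N_i}{1-N_ie_i}\le\frac{N_i}{1-Ne_1}=N_i\Big(1+\sqrt{N/K}\Big).$$

Summing over $i$ gives $1/c_{K+1}\le(\sqrt K+\sqrt N)^2$.

Condition (B2) holds with $R^2=(m+\sigma)(1+\delta)^2$, a value that does not depend on the run. By (B7) and Lemma 2(b), the error exceeds $c_{K+1}$. Therefore

$$\mathcal R_\Lambda(k,m)\ge\frac{R^2}{(m+\sigma)(1+\delta)^2\big(\sqrt K+\sqrt N\big)^2}. \tag{B11}$$

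Since $\mathcal F_\infty$ contains every $\mathcal F_\Lambda$, the bound also holds for $\Lambda=\infty$, with $\delta=0$.

It remains to choose $\sigma$. Note that $M=R^2/[(m+1)K\max(1,\nu)]$.

- For (10), take $\sigma=m+1$. The three factors in the denominator of (B11) are at most $2(m+1)$, $4\max(1,\nu)$, and $4K$. This gives $M/32$.
- In limit (i), take $\sigma=\lceil(m+1)\sqrt\nu+\sqrt m\,\rceil$. Then $\sigma/m\to0$, $\delta^2\le\sqrt\nu\to0$, and $N/K\le1/\sigma+1/K\to0$. The denominator is asymptotic to $(m+1)K$.
- In limit (ii), we have $K\ge\nu\to\infty$. Take $\sigma=\lceil(m+1)\sqrt\nu\,\rceil$. Then $m/\sigma\to0$, $\delta\to\infty$, and $N/K\to0$. The denominator is asymptotic to $\sigma\delta^2K=K^2/\Lambda$.

In both limits, the right-hand side of (B11) is asymptotic to $M$. ∎

## Appendix C: Proof of Theorem 3

Put $S_l=\sum_i\alpha_{l,i}$. The gradient of (11) has entries $1-1/x_j<1$, so every coordinate satisfies

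$$v_j^{(l)}-v_j^{(l+1)}\le S_l. \tag{C1}$$

Call coordinate $j$ *far at time $l$* if $v_j^{(i)}\ge3$ for all $i\le l$. If $j$ is far at time $l<k$, then

$$v_j^{(r)}-v_j^{(r+1)}\ge\tfrac23S_r\qquad\text{for all }r\le l. \tag{C2}$$

We show that some far coordinate is always close to the boundary, which limits $S_l$.

*Neighboring coordinates do not separate.* Let $j<p$ and $d_l=v_{j+1}^{(l)}-v_j^{(l)}$. We claim that

$$0\le d_l\le1\quad\text{if $l=0$ or if $j$ is far at time $l-1$.} \tag{C3}$$

We have $d_0=1$. Let $j$ be far at time $l-1$, and assume by induction that $d_0,\dots,d_{l-1}\in[0,1]$. Write $a_r=v_j^{(r)}$, which is nonincreasing for $r\le l$ by (C2). By (12),

$$1-d_l=\sum_{r<l}\sum_{i\le r}\frac{\alpha_{r,i}\,d_i}{a_i(a_i+d_i)}.$$

This quantity is nonnegative. By (C2), it is at most

$$\sum_{r<l}\frac{S_r}{a_r^2}\le\frac32\sum_{r<l}\frac{a_r-a_{r+1}}{a_r^2}.$$

In the last sum, each term with $r\le l-2$ is at most $1/a_{r+1}-1/a_r$, so these terms total at most $1/a_{l-1}$. The term with $r=l-1$ is also at most $1/a_{l-1}$, because $a_l>0$. Hence $1-d_l\le3/a_{l-1}\le1$, which proves (C3).

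*The steps are bounded.* Suppose that some coordinate is far at time $l<k$, and let $j+1$ be the smallest one. Then $j\ge2$, since the first two coordinates start below 3. Let $r\le l$ be the first time at which $v_j^{(r)}<3$. By (C3), $v_{j+1}^{(r)}<4$. By (C2), $v_{j+1}^{(l)}<4$ and

$$0<v_{j+1}^{(l+1)}<4-\tfrac23S_l.$$

Thus $S_l<6$. Induction on $l$, using (C1), now shows that $v_p^{(l)}\ge18k-6l\ge3$ and $S_l<6$ for every $l<k$.

*The error is large.* By (C1), $v_j^{(k)}\ge j-6k$ for all $j$. Each summand of (11) is nonnegative and is increasing on $[1,\infty)$. Using $\ln n\le0.37n$, we obtain

$$\mathcal L(v^{(k)})\ge\sum_{n=1}^{12k}(n-1-\ln n)\ge0.63\cdot6k(12k+1)-12k\ge36k^2 .$$

Since $R^2=\sum_{n<p}n^2\le p^3/3=1944k^3$, this gives $\mathcal L(v^{(k)})\ge R^2/(54k)$.

*Application to PNPG.* If a projection onto $\mathbb R_+^p$ has only positive entries, then it has not changed its argument. So both projections in (1) act as the identity, and

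$$x^{(i)}-x^{(i-1)}=\Theta_i\big(x^{(i-1)}-x^{(i-2)}\big)-\beta_i\nabla\mathcal L(\bar x^{(i)}).$$

By induction, $x^{(i)}-x^{(i-1)}$ is a nonnegative combination of $-\nabla\mathcal L(\bar x^{(1)}),\dots,-\nabla\mathcal L(\bar x^{(i)})$. The same is then true of $x^{(i)}-\bar x^{(i)}$ and $\bar x^{(i+1)}-\bar x^{(i)}$. Hence the sequence $\bar x^{(1)},\dots,\bar x^{(k)},x^{(k)}$, which starts at $x^{(0)}$, has the form (12). ∎
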